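# A Mode Insertion Method for Constrained Switched Systems with a Dimension-Free Number of Jumps

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mode insertion algorithms for constrained switched systems come with asymptotic guarantees that do not say how many jumps a given accuracy requires. We answer this question for nonlinear systems on a fixed horizon whose data are Lipschitz with Lipschitz state derivatives. We construct a Phase I/Phase II algorithm that inserts one mode at a time and stops, from any initial schedule, at a point satisfying the state constrained maximum principle with error $O(\varepsilon)$. This point is either exactly feasible or approximately stationary for the infeasibility. With $n$ states and $N_c$ path constraints, its mode sequence has length $O(\varepsilon^{-1}\min\{\sqrt{1+\ln N_c},\sqrt n,\varepsilon^{-1}\})$. The constants depend only on the horizon and a Lipschitz bound, and not on the number of states, inputs or available modes. An example shows that this length is optimal in the worst case up to a constant factor. For strictly feasible convex problems we also attain the optimal order of the loss caused by a small penalty on jumps.**

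## I. INTRODUCTION

A control for a switched system selects a sequence of vector fields, the time spent in each, and a continuous input. The best performance is often approached only by switching ever faster, while in practice each jump has a price. A numerical method should therefore be judged both by the optimality condition that it reaches and by the number of jumps that it spends to get there.

Axelsson et al. optimize mode sequences by inserting one mode at a time [1]. Gonzalez et al. treat state constraints, infeasible initial points, multiple objectives and a penalty on jumps [9]. Their main theorem is a sufficient descent property for the cost at feasible points and for the infeasibility elsewhere. The amount of descent depends on the point, and the optimality condition only excludes improvement by a single insertion. Wardi and Egerstedt [18] and Caldwell and Murphey [3] prove asymptotic convergence of related methods without state constraints. Vasudevan et al. [17] and Chen and Zhang [4] treat constraints by optimizing a relaxed control and projecting it onto the switched controls, again with asymptotic guarantees. Rounding theory makes such a projection quantitative: accuracy $\varepsilon$ costs $O(1/\varepsilon)$ jumps, with a constant that grows with the number of modes [10], [16]. This growth matters, since $k$ binary actuators already produce $2^k$ modes. It cannot be removed by tracking the relaxed trajectory more carefully, because in high dimension such tracking needs on the order of $\varepsilon^{-2}$ jumps (Section VI).

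In this paper, we improve the theorem of [9] in three ways, without further smoothness assumptions. First, the descent is uniform, which gives a polynomial bound on the number of updates. Second, the output satisfies an approximate maximum principle with one multiplier for all insertions. Third, and most importantly, the number of jumps is $O(\sqrt{1+\ln N_c}/\varepsilon)$ however many states and modes there are, and we determine its worst-case order jointly in $n$, $N_c$ and $\varepsilon$. We fix the horizon and the objective times; Section V reduces bounded free times to this case. Our descent is that of a smoothed merit function, so the cost and the infeasibility are individually controlled only up to $O(\varepsilon)$.

The main tool is a descent step that removes modes, and it draws on several earlier ideas. We replace the count of nonzero durations (see, e.g., [7]) by Zhang's minimax concave penalty [19]. The use of second order conditions to obtain sparsity from a concave penalty appears in [5]. Moving in a subspace on which a potential has small curvature is the method of constructive discrepancy theory [11], [12]. For sums of fixed vectors, approximation with $k$ terms at the rate $\sqrt{\ln N_c}/k$ follows from Banaszczyk's theorem [2], [6], [15], and a recent preprint balances all partial sums within $O(\sqrt n)$ [13]. In our problem the vectors change whenever a duration changes, and the constraints must hold along the whole path. We handle both effects, without losing a logarithm of $\varepsilon$, by the classical weak type estimate for triangular truncation [8].

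Section II states the problem and Section III the algorithm. Section IV proves the main theorem, Section V discusses implementation, Section VI treats convex problems and the lower bounds, and Section VII concludes.

## II. PROBLEM FORMULATION

Let $\mathcal Q=\{1,\dots,Q\}$, let $U\subset\mathbb R^m$ be compact, and call $a=(q,u)\in\mathcal A=\mathcal Q\times U$ an **action**. We write $f(x,a)=f_q(x,u)$. A **schedule** is a finite list of **pieces**,
$$\xi=\big((a_1,s_1),\dots,(a_\nu,s_\nu)\big),\qquad s_i\ge0,\quad \sum_i s_i=T.$$
It defines a left continuous step function $a(t)$ on $(0,T]$ and a trajectory
$$\dot x(t)=f\big(x(t),a(t)\big),\qquad x(0)=x_0\in\mathbb R^n.$$
We write $|\xi|=\nu$. The length $\#\sigma$ of the mode sequence is at most $|\xi|$, since $|\xi|$ also counts changes of the input.

Given objective times $T_1,\dots,T_W\in(0,T]$ and constraint functions $h_1,\dots,h_{N_c}$, let $h=\max_jh_j$ and
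$$J(\xi)=\int_0^TL\big(x(t),u(t)\big)dt+\sum_{w=1}^W\phi_w\big(x(T_w)\big),\qquad \psi(\xi)=\max_{t\in[0,T]}h\big(x(t)\big).$$
The same formulas define $J$ and $\psi$ for measurable controls $a(\cdot)$.

**Multiple Objective Hybrid Optimal Control Problem:** given a price $C\ge0$ per mode,
$$\min_\xi\ \widetilde J(\xi)=J(\xi)+C\cdot\#\sigma\qquad\text{s.t.}\quad\psi(\xi)\le0 .$$

Unless marked otherwise, norms are Euclidean or induced by the Euclidean norm. Fix $\Lambda\ge1$.

**Assumption 1:** *The functions $f_q$ and $L$ are continuous, differentiable in $x$, and bounded in norm by $\Lambda$ at $x=x_0$. These functions and their derivatives in $x$ are $\Lambda$-Lipschitz in $x$.*

**Assumption 2:** *Each $h_j$ and $\nabla h_j$ is $\Lambda$-Lipschitz. Each $\phi_w$ and $\nabla\phi_w$ is $\Lambda_w$-Lipschitz, with $\sum_w\Lambda_w\le\Lambda$.*

The assumptions of [9] imply these for some $\Lambda$. We append the accumulated running cost to the state and treat it as an objective at time $T$. This adds one to $n$ and at most doubles $\Lambda$. From now on $L=0$, and $n$ and $\Lambda$ refer to the enlarged system.

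**Every constant $K,K_0,K_1,\dots$, and every constant in $O(\cdot)$, depends only on $\Lambda$ and $T$.** The value of $K$ may change between occurrences. By Gronwall's inequality, $|f(x,a)|\le B:=\Lambda e^{\Lambda T}$ at every reachable $x$ and for every $a$. In particular, $J$ and $\psi$ each vary by at most $K$ over all controls.

## III. OPTIMIZATION ALGORITHM

We begin with the optimality condition. A **multiplier** $\mu$ consists of a number $\mu_0\ge0$ and nonnegative measures $\mu_1,\dots,\mu_{N_c}$ on $[0,T]$, with $\mu_0+\sum_j\mu_j([0,T])=1$. Let $\Phi(t',t)$ be the transition matrix of the linearization along $\xi$, and put
$$p(t)=\mu_0\sum_{T_w\ge t}\Phi(T_w,t)^\top\nabla\phi_w(x(T_w))+\sum_j\int_{[t,T]}\Phi(t',t)^\top\nabla h_j(x(t'))\,d\mu_j(t').$$
With $H(t,a)=\langle p(t),f(x(t),a)\rangle$ and $\psi_+=\max\{\psi,0\}$, define
$$E(\xi,\mu)=\sup_{t\in(0,T],\,a\in\mathcal A}\big[H(t,a(t))-H(t,a)\big]+\sum_j\int\big[\psi_+(\xi)-h_j(x(t))\big]d\mu_j(t).\tag{1}$$
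Both terms are nonnegative. Our **optimality function** is
$$\theta(\xi)=-\inf\{E(\xi,\mu)\mid \mu\text{ is a multiplier, with }\mu_0=0\text{ if }\psi(\xi)>0\}.$$

The equation $E=0$ is the maximum principle in Fritz John form at a feasible point. At an infeasible point it is the maximum principle for minimizing $\psi$. The difference $H(t,a)-H(t,a(t))$ is the rate at which inserting $a$ just before $t$ changes the Lagrangian
$$\mu_0J+\sum_j\int h_j(x)\,d\mu_j .$$
Thus we require one combination of the cost and the active constraints that no insertion improves. The condition of [9] allows the combination to depend on the insertion.

Next, we construct the merit function. Let $\varepsilon_0$ be the smaller of $1/(2\Lambda)$ and the least distance between distinct points of $\{0,T,T_1,\dots,T_W\}$. Fix $\varepsilon\in(0,\varepsilon_0]$. Choose a grid $0=t_0<\dots<t_M=T$ that contains the objective times and whose **cells** $(t_{k-1},t_k]$ have lengths in $[\varepsilon/2,\varepsilon]$. Then $M\le2T/\varepsilon$. We cut schedules at the grid points, so that each piece belongs to one cell. Set
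$$\Gamma=\min\{1+\ln N_c,\ n,\ \varepsilon^{-2}\},\qquad \Gamma_\varepsilon=\Gamma+\ln(1/\varepsilon),\qquad \tau=\frac{\varepsilon}{\Gamma+\ln M}.$$

For a finite vector $g$, let $\operatorname{smax}_\vartheta(g)=\vartheta\ln\sum_re^{g_r/\vartheta}$. Its **weights** are the numbers $e^{g_r/\vartheta}$, normalized to sum to one. We smooth $h$ by
$$\Psi(x)=\begin{cases}\operatorname{smax}_{\varepsilon/\Gamma}\big(h_1(x),\dots,h_{N_c}(x)\big)&\text{if }\Gamma=1+\ln N_c,\\[2pt] \frac{\Lambda^2\varepsilon}2+\min_{x'}\Big\{h(x')+\frac{|x'-x|^2}{2\varepsilon}\Big\}&\text{otherwise.}\end{cases}\tag{2}$$
Given a **level** $c\in\mathbb R\cup\{\infty\}$, write $x_k=x(t_k)$ and
$$g_0=J(\xi)-c,\qquad g_k=\Psi(x_k)\quad(1\le k\le M),\qquad G(\xi,c)=\operatorname{smax}_\tau(g_0,\dots,g_M).$$
Denote the weights of $G$ by $\pi_0,\dots,\pi_M$. If $c=\infty$, the entry $g_0$ is omitted and $\pi_0=0$. The level plays the same role as in the method of centers [14].

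In place of the discontinuous count of modes we use
$$P(\xi)=\sum_i\chi(s_i),\qquad \chi(s)=\begin{cases}\varepsilon s-\kappa s^2/2&\text{if }s\le\varepsilon/\kappa,\\ \varepsilon^2/(2\kappa)&\text{otherwise,}\end{cases}$$
where $\kappa$ is given in (3). Note that $0\le\chi'\le\varepsilon$, so $0\le P\le\varepsilon T$. A piece is **short** if $0<s_i<\varepsilon/\kappa$. The **merit function** is
$$F(\xi,c)=G(\xi,c)+P(\xi)+\Lambda B\varepsilon .$$

Let $\phi^k$ be the sum of the objectives at time $t_k$, and let $\Lambda^k$ be the sum of their Lipschitz constants. Put
$$\gamma_k=\pi_0\nabla\phi^k(x_k)+\pi_k\nabla\Psi(x_k),\qquad \bar p(t)=\sum_{t_k\ge t}\Phi(t_k,t)^\top\gamma_k,\qquad \bar H(t,a)=\langle\bar p(t),f(x(t),a)\rangle$$
for $t\in(0,T]$. Along piece $i$, the function $\bar H(t,a_i)$ has a constant value $H_i$, as we verify in Section IV.

The remaining parameters are
$$\begin{gathered}\kappa=(2K_1+4)\sqrt\Gamma,\qquad R=M+\lceil\sqrt\Gamma/\varepsilon\rceil,\qquad N=6R+\lceil\kappa T/\varepsilon\rceil,\\ \lambda_1=\varepsilon\tau/K_3,\qquad \lambda_2=\tau^2/(K_2R^{3/2}),\end{gathered}\tag{3}$$
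where $K_1,K_2,K_3$ are fixed, in this order, in Propositions 4 and 5. Observe that $N\le K\sqrt\Gamma/\varepsilon$.

**Bi-Level Optimization Scheme**

Stage 1: Change only the durations. Prune until at most $N$ pieces remain, and shift time toward the better pieces of each cell.

Stage 2: Insert one new piece if this gives enough descent, and return to Stage 1.

**Algorithm 1** Mode Insertion with Pruning

Data: A schedule $\xi_0$ and $\varepsilon\in(0,\varepsilon_0]$. Pieces of zero duration are discarded whenever they occur.

Step 0. Let $\xi$ be $\xi_0$ cut at the grid points, and let $c=\infty$.

Step 1 (level). If $F(\xi,c)\le-\varepsilon$, update the level and repeat Step 1. The new level is $J(\xi)+(T+\Lambda B+1)\varepsilon$ if $c=\infty$, and $c-\varepsilon$ otherwise.

Step 2 (pruning). If $|\xi|>N$, choose $6R$ short pieces and the unit vector $d$ of Proposition 4. Add $\lambda d$ to the durations, where $\lambda$ is the largest number in $(0,\lambda_2]$ that keeps the chosen durations in $[0,\varepsilon/\kappa]$. Go to Step 1.

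Step 3 (transfer). If two pieces $i,l$ of one cell satisfy $H_l\le H_i-3\varepsilon$, move the duration $\min\{s_i,\lambda_1\}$ from $i$ to $l$. Go to Step 1.

Step 4 (insertion). In each cell take a longest piece $i$, with right endpoint $t$. If, in some cell, an action $a$ satisfies $\bar H(t,a)\le H_i-3\varepsilon$, make one such insertion by using $a$ on $(t-\lambda_1,t]$. Go to Step 1.

Step 5. If none of Steps 1–4 applies, return $\xi$.

The algorithm is in **Phase I** while $c=\infty$, and in **Phase II** afterward.

## IV. ALGORITHM ANALYSIS

The descent property of [9] is local. We use the following uniform version.

**Definition 1** (Uniform Sufficient Descent)**:** *A family of updates has uniform sufficient descent with constant $\delta>0$ if each of them lowers $F(\cdot,c)$ by at least $\delta$, whatever the schedule and the level.*

We first expand the merit function in the durations, then construct the pruning direction, and finally prove convergence.

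### A. Expansion of the Merit Function

Let $g$ have $b$ entries, and let $\omega$ be the weights of $\operatorname{smax}_\vartheta(g)$. Since the entropy of $\omega$ is at most $\ln b$,
$$\max_rg_r\le\operatorname{smax}_\vartheta(g)\le\sum_r\omega_rg_r+\vartheta\ln b.\tag{4}$$
If all $|e_r|\le\vartheta$, then
$$\sum_r\omega_re_r\le\operatorname{smax}_\vartheta(g+e)-\operatorname{smax}_\vartheta(g)\le\sum_r\omega_re_r+\frac1\vartheta\sum_r\omega_re_r^2.\tag{5}$$
Indeed, the middle term equals $\vartheta\ln\sum_r\omega_r\exp(e_r/\vartheta)$. The lower bound is Jensen's inequality, and the upper bound follows from $\exp(v)\le1+v+v^2$ for $|v|\le1$.

**Proposition 1:** *The function $\Psi$ is differentiable, $|\nabla\Psi|\le\Lambda$, and $h\le\Psi\le h+K\varepsilon$. For each $x$ there is a probability vector $\omega(x)$ with*
$$\Big|\nabla\Psi(x)-\sum_j\omega_j(x)\nabla h_j(x)\Big|\le K\varepsilon,\qquad \sum_j\omega_j(x)h_j(x)\ge\Psi(x)-K\varepsilon.\tag{6}$$
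*There is also a positive semidefinite matrix $S(x)$, with $\|S(x)\|\le K/\tau$, such that for $|y|\le\tau/\Lambda$,*
$$-K|y|^2\le\Psi(x+y)-\Psi(x)-\langle\nabla\Psi(x),y\rangle\le K|y|^2+y^\top S(x)y.\tag{7}$$
*Either $\operatorname{tr}S(x)\le K\Gamma/\varepsilon$ for all $x$, or $\|S(x)\|\le\sqrt\Gamma$ for all $x$.*

*Proof.* In the first case of (2), let $\omega$ be the weights and $\vartheta=\varepsilon/\Gamma\ge\tau$. Then $\nabla\Psi=\sum_j\omega_j\nabla h_j$, and (4) gives the claims up to (6). The numbers $e_j=h_j(x+y)-h_j(x)$ satisfy $|e_j|\le\vartheta$ and $|e_j-\langle\nabla h_j(x),y\rangle|\le\Lambda|y|^2/2$. As $\Lambda^2|y|^2\le\vartheta$, inequality (5) gives (7) with
$$S=\frac2\vartheta\sum_j\omega_j\nabla h_j\nabla h_j^\top,\qquad \operatorname{tr}S\le\frac{2\Lambda^2\Gamma}\varepsilon.$$

In the second case, $h+\Lambda|\cdot|^2/2$ is convex and $\varepsilon\le1/(2\Lambda)$, so the minimizer $\bar x$ in (2) is unique. Its optimality condition is
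$$v:=(x-\bar x)/\varepsilon=\sum_j\omega_j\nabla h_j(\bar x),$$
for a probability vector $\omega$ supported on the indices with $h_j(\bar x)=h(\bar x)$. Hence $|v|\le\Lambda$ and $|x-\bar x|\le\Lambda\varepsilon$. The Lipschitz bounds now give $h\le\Psi\le h+\Lambda^2\varepsilon/2$, and they give (6) with $v$ in place of $\nabla\Psi$.

Using $\bar x$ as a candidate in the definition of $\Psi(x+y)$ gives
$$\Psi(x+y)\le\Psi(x)+\langle v,y\rangle+|y|^2/(2\varepsilon).$$
For a lower bound, write a general candidate as $x'=\bar x+y+e$, and use $h(x')\ge h(\bar x)+\langle v,y+e\rangle-\Lambda|y+e|^2/2$. The value of this candidate is at least
$$\Psi(x)+\langle v,y\rangle-\Lambda|y|^2+\Big(\frac1{2\varepsilon}-\Lambda\Big)|e|^2,$$
and the last term is nonnegative. Thus $\nabla\Psi(x)=v$, and (7) holds with $S=I/(2\varepsilon)$. If $\Gamma=n$, then $\operatorname{tr}S=\Gamma/(2\varepsilon)$. If $\Gamma=\varepsilon^{-2}$, then $\|S\|\le\sqrt\Gamma$. □

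The function $h(x(t))$ is $\Lambda B$-Lipschitz in $t$, and $\tau\ln(M+1)\le\varepsilon$. Therefore (4) and Proposition 1 give
$$\max\{J(\xi)-c,\psi(\xi)\}\le F(\xi,c)\le\max\{J(\xi)-c,\psi(\xi)\}+K\varepsilon.\tag{8}$$

Call $d\in\mathbb R^\nu$ **admissible** if $s+d\ge0$ and the entries of $d$ sum to zero in every cell. Let $\xi+d$ be the schedule with durations $s+d$, and let $D=\sum_i|d_i|$.

To compare $\xi$ with $\xi+d$, we parametrize piece $i$ by $r\in[i-1,i]$, as in [9, Section V]. With $f_i=f(\cdot,a_i)$, the two trajectories solve $x'=s_if_i(x)$ and $\hat x'=(s_i+d_i)f_i(\hat x)$. Let $i_k$ be the last piece of cell $k$. A subscript $k$ on a function of $r$ means evaluation at $r=i_k$.

Let $A(r)$ be the Jacobian of $f_i$ at $x(r)$, and let $\Phi(r)$ solve $\Phi'=s_iA\Phi$ with $\Phi(0)=I$. On piece $i$, the costate of the algorithm is
$$\bar p(r)=\Phi(r)^{-\top}\sum_{k:\,i_k\ge i}\Phi_k^\top\gamma_k .$$
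The quantities $\Phi$, $\Phi^{-1}$ and $\bar p$ are bounded by $K$, since $\sum_k|\gamma_k|\le\Lambda$. Differentiation shows that $v_i=\Phi(r)^{-1}f_i(x(r))$ is constant on piece $i$. Hence $H_i=\langle\bar p,f_i(x)\rangle$ is constant there as well. These definitions also apply to pieces of zero duration.

Define
$$Z_i=\sum_{l\le i}d_lv_l,\qquad z(r)=\Phi(r)\big[Z_{i-1}+(r-i+1)d_iv_i\big],\qquad b_i=\int_{i-1}^i\Phi^\top A^\top\bar p\,dr .$$
Then $|v_i|,|b_i|\le K$, and $z$ solves the linearized equation $z'=s_iAz+d_if_i(x)$. The linearizations of $g_0,\dots,g_M$ are
$$\ell_0(d)=\sum_k\langle\nabla\phi^k(x_k),z_k\rangle,\qquad \ell_k(d)=\langle\nabla\Psi(x_k),z_k\rangle .$$
Finally, we need the three quadratic forms
$$\begin{aligned}\Omega_1(d)&=\sum_{l<i}d_id_l\langle b_i,v_l\rangle,\\ \Omega_2(d)&=\sum_is_i|Z_{i-1}|^2+\sum_{k\ge1}(\Lambda^k+\pi_k)|Z_{i_k}|^2,\\ \Omega_3(d)&=\sum_{k\ge1}\pi_k\,z_k^\top S(x_k)z_k .\end{aligned}$$

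**Proposition 2:** *There is a constant $K_0$ such that, for every admissible $d$ with $D\le\tau/K_0$, the change $\Delta G=G(\xi+d,c)-G(\xi,c)$ satisfies*
$$\Delta G\le\sum_id_iH_i+KD^2/\tau.\tag{9}$$
*If moreover $\ell_0(d)=\dots=\ell_M(d)=0$, then*
$$\Delta G\le\Omega_1(d)+K\Omega_2(d)+\Omega_3(d)+K|d|^2+KD^3/\tau^2.\tag{10}$$

*Proof.* Let $y=\hat x-x$. Since $y'=s_i(f_i(\hat x)-f_i(x))+d_if_i(\hat x)$, Gronwall's inequality gives $|y|\le KD$. We can also write
$$y'=s_iAy+d_if_i(x)+d_iAy+(s_i+d_i)\rho,\qquad |\rho|\le\Lambda|y|^2/2.\tag{11}$$
Subtracting the equation for $z$ gives $|y-z|\le KD^2$.

By (7) and Assumption 2, the changes of the entries satisfy $|\Delta g_k-\ell_k(d)|\le KD^2/\tau$. For $K_0$ large, it follows that $|\Delta g_k|\le KD\le\tau$. Thus (5) gives
$$\Delta G\le\sum_k\pi_k\Delta g_k+\frac1\tau\sum_k\pi_k(\Delta g_k)^2.\tag{12}$$
Since $\sum_k\pi_k\ell_k(d)=\sum_k\langle\gamma_k,z_k\rangle=\sum_id_iH_i$, this proves (9).

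Now suppose that all $\ell_k(d)$ vanish. The last term of (12) is then at most $KD^4/\tau^3\le KD^3/\tau^2$. In the first term, apply (7) and Assumption 2, and replace $y_k$ by $z_k$ in the quadratic expressions. This gives
$$\sum_k\pi_k\Delta g_k\le\sum_k\langle\gamma_k,y_k\rangle+K\Omega_2(d)+\Omega_3(d)+KD^3/\tau .$$
By variation of constants in (11),
$$\sum_k\langle\gamma_k,y_k\rangle=\sum_id_iH_i+\sum_i\int_{i-1}^id_i\langle\bar p,Ay\rangle\,dr+\sum_i\int_{i-1}^i(s_i+d_i)\langle\bar p,\rho\rangle\,dr .$$
The first sum is $\sum_k\pi_k\ell_k(d)=0$. In the second, replacing $y$ by $z$ costs $O(D^3)$, and the formula for $z$ then gives $\Omega_1(d)+O(|d|^2)$. The third is at most
$$K\sum_is_i\int_{i-1}^i|z|^2dr+KD^3\le K\Omega_2(d)+K|d|^2+KD^3 .$$
Together these estimates prove (10). □

### B. Pruning

Both $\Omega_1$ and $\Omega_3$ are built from inner products truncated by time order. The following proposition is a finite dimensional form of the weak type estimate in the theory of Krein and Matsaev [8]. We include a determinant proof for completeness.

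**Proposition 3:** *Let $(\alpha_r)$ and $(\beta_l)$ be finite families of Euclidean vectors, merged into one ordered list. Let $X_{rl}=\langle\alpha_r,\beta_l\rangle$ if $\beta_l$ precedes $\alpha_r$, and $X_{rl}=0$ otherwise. For each integer $R\ge1$ there is a subspace of codimension at most $R$ on which*
$$|Xd|\le\frac8R\Big(\sum_r|\alpha_r|^2\Big)^{1/2}\Big(\sum_l|\beta_l|^2\Big)^{1/2}|d| .$$

*Proof.* We may assume that both sums are positive. After multiplying the two families by reciprocal factors, we may assume that they are equal. Let $\mathsf G$ be the Gram matrix of the list, let $\mathsf L$ be its lower triangular part with the diagonal halved, and let $\mathsf Y=\mathsf L-\mathsf L^\top$. Then $2\mathsf L=\mathsf G+\mathsf Y$, and $X$ is a submatrix of $\mathsf L$. Put $\vartheta=R/(4\operatorname{tr}\mathsf G)$.

For $v\ge0$, the matrix $I+v\mathsf G+\vartheta\mathsf Y$ has positive definite symmetric part. Its determinant is therefore positive, and its inverse also has positive definite symmetric part. Hence
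$$\frac{d}{dv}\ln\det(I+v\mathsf G+\vartheta\mathsf Y)=\operatorname{tr}\big[(I+v\mathsf G+\vartheta\mathsf Y)^{-1}\mathsf G\big]\ge0 .$$
Let $\varsigma_i$ be the singular values of the skew-symmetric matrix $\mathsf Y$. Comparing $v=0$ with $v=\vartheta$, and using that $\mathsf L$ is triangular, we obtain
$$\prod_i(1+\vartheta^2\varsigma_i^2)^{1/2}=\det(I+\vartheta\mathsf Y)\le\det(I+2\vartheta\mathsf L)\le\exp(\vartheta\operatorname{tr}\mathsf G)=e^{R/4}.$$
So at most $R/(2\ln2)\le3R/4$ of the $\varsigma_i$ exceed $1/\vartheta$. At most $R/4$ eigenvalues of $\mathsf G$ exceed $1/\vartheta$. Consequently $\mathsf L$ has norm at most $1/\vartheta$ on a subspace of codimension at most $R$. Intersecting this subspace with the vectors supported on the $\beta$ positions proves the claim. □

**Proposition 4:** *The constants $K_1$ and $K_2$ can be chosen so that the following holds at every level $c$. Given any $6R$ short pieces of $\xi$, there is a unit vector $d$, supported on these pieces and summing to zero in each cell, such that*
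$$F(\xi+\lambda d,c)\le F(\xi,c)-\lambda^2$$
*whenever $0\le\lambda\le\lambda_2$ and the chosen durations remain in $[0,\varepsilon/\kappa]$.*

*Proof.* We work in the $6R$-dimensional space of vectors supported on the chosen pieces. Require that $d$ sum to zero in each cell, that $\ell_0(d)=\dots=\ell_M(d)=0$, and that $\sum_i\chi'(s_i)d_i=0$. These are $2M+2\le2R$ linear conditions. We spend at most $R$ further conditions on each quadratic form.

First, apply Proposition 3 to the vectors $b_i$ and $v_l$ of the chosen pieces, ordered so that $v_l$ precedes $b_i$ exactly when $l<i$. Both sums of squared norms are at most $KR$. Since $\Omega_1(d)=\langle d,Xd\rangle$, we get $|\Omega_1(d)|\le K|d|^2$ in codimension at most $R$.

Second, $\Omega_2$ is positive semidefinite with diagonal coefficients at most $K$. Its trace on our space is at most $KR$. Discarding its $R$ leading eigenvectors gives $\Omega_2(d)\le K|d|^2$.

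Third, consider $\Omega_3$. If $\|S\|\le\sqrt\Gamma$, then $\Omega_3\le K\sqrt\Gamma\,\Omega_2$ and no further condition is needed. Otherwise $\operatorname{tr}S\le K\Gamma/\varepsilon$. For each $k\ge1$, place the columns of $\sqrt{\pi_k}\,\Phi_k^\top S(x_k)^{1/2}$ in the list after the chosen $v_l$ with $l\le i_k$ and before the remaining ones. The squared norms of all these columns sum to at most $K\Gamma/\varepsilon$, and the resulting matrix satisfies $\Omega_3(d)=|Xd|^2$. By Proposition 3, in codimension at most $R$,
$$\Omega_3(d)\le\frac K{R^2}\cdot\frac\Gamma\varepsilon\cdot R\,|d|^2\le K\sqrt\Gamma\,|d|^2 .$$

We have imposed at most $5R$ conditions, so some unit vector $d$ satisfies them all. The vector $\lambda d$ has $D\le\sqrt{6R}\,\lambda$, and this is at most $\tau/K_0$ for $\lambda\le\lambda_2$ once $K_2$ is large. Thus (10) gives
$$\Delta G\le K_1\sqrt\Gamma\,\lambda^2+KR^{3/2}\lambda^3/\tau^2 .$$
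This inequality defines $K_1$. None of the estimates leading to it depends on $\kappa$, so (3) is not circular.

Since $\chi$ is quadratic on $[0,\varepsilon/\kappa]$ and the linear term vanishes,
$$\Delta P=-\kappa\lambda^2/2=-(K_1+2)\sqrt\Gamma\,\lambda^2 .$$
For $K_2$ large, the cubic term is at most $\lambda^2$. As $\Gamma\ge1$, we conclude that $\Delta F\le-\lambda^2$. □

### C. Convergence

**Proposition 5:** *The constant $K_3$ can be chosen so that all steps of Algorithm 1 are well defined, and a transfer or insertion of duration $\lambda\le\lambda_1$ lowers $F$ by at least $\varepsilon\lambda$.*

*Proof.* At most $\kappa T/\varepsilon$ pieces fail to be short. Hence $|\xi|>N$ provides the $6R$ short pieces needed in Step 2.

In Step 4 we have $|\xi|\le N$, so the longest piece of a cell lasts at least $\varepsilon/(2N)\ge\varepsilon^2/(K\sqrt\Gamma)$. This exceeds $\lambda_1$ for $K_3$ large, because $\lambda_1\le\varepsilon^2/(K_3\Gamma)$.

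An insertion is a transfer to a new piece $l$ of zero duration, placed in the same cell immediately after $i$. For this piece $H_l=\bar H(t,a)$. In both Steps 3 and 4, (9) therefore gives $\Delta G\le-3\varepsilon\lambda+K\lambda^2/\tau$. Also $\Delta P\le\varepsilon\lambda$, since $0\le\chi'\le\varepsilon$. For $K_3$ large, (9) is applicable and $\Delta F\le-\varepsilon\lambda$. □

We can now prove the main result.

**Theorem 1:** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le\varepsilon_0$, and let $\xi_0$ be any schedule. There is a constant $K$, depending only on $\Lambda$ and $T$, such that:*

*(a) The insertions of Algorithm 1 have uniform sufficient descent with constant $\varepsilon^3/(K\Gamma_\varepsilon)$. The algorithm stops after at most $K\Gamma_\varepsilon\varepsilon^{-3}$ insertions, and after at most $2|\xi_0|+K\Gamma_\varepsilon^6\varepsilon^{-7}$ updates in all.*

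*(b) Throughout Phase I, $\psi\le\psi(\xi_0)+K\varepsilon$. Phase II begins no later than the first iterate with $\psi\le-K\varepsilon$. Every iterate of Phase II is feasible, and its cost $J$ exceeds the cost at the start of that phase by at most $K\varepsilon$.*

*(c) The returned schedule $\xi$ satisfies*
$$\theta(\xi)\ge-K\varepsilon,\qquad \#\sigma\le|\xi|\le N\le\frac K\varepsilon\min\Big\{\sqrt{1+\ln N_c},\ \sqrt n,\ \frac1\varepsilon\Big\}.$$
*If the algorithm stops in Phase I, then $E(\xi,\mu)\le K\varepsilon$ for a multiplier with $\mu_0=0$. Once an iterate has at most $N$ pieces, no later iterate has more than $N+1$.*

*Proof.* We begin with (b). By Propositions 4 and 5, Steps 2–4 lower $F$. Together with (8), this gives the claims about Phase I.

When the level first becomes finite, both $F(\xi,\infty)$ and $J(\xi)-c+P(\xi)+\Lambda B\varepsilon$ are at most $-\varepsilon$. The number $F(\xi,c)$ is the $\operatorname{smax}_\tau$ of these two quantities, so $F(\xi,c)\le-\varepsilon+\tau\ln2\le0$. Each later change of level starts from $F\le-\varepsilon$ and raises $F$ by at most $\varepsilon$. Thus $F\le0$ throughout Phase II. By (8), every iterate of that phase has $\psi\le0$ and $J\le c$. Since $c$ never increases, (b) follows.

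For (a), let $V=F$ in Phase I and $V=F+c$ in Phase II. Within each phase, $V$ never increases. In Phase I it is at least $\psi$, and in Phase II it is at least $J$. In each case it starts within $K\varepsilon$ of that lower bound. Hence its total decrease in each phase is at most $K$. Similarly, $J\le c$ shows that there are at most $K/\varepsilon$ changes of level.

Call an update in Steps 2–4 *full* if its step size is $\lambda_2$ (pruning) or $\lambda_1$ (transfer or insertion). Every insertion is full. A full transfer or insertion lowers $V$ by at least $\varepsilon\lambda_1\ge\varepsilon^3/(K\Gamma_\varepsilon)$, so there are at most $K\Gamma_\varepsilon\varepsilon^{-3}$ of them. The number of full prunings is at most
$$K/\lambda_2^2\le KR^3/\tau^4\le K\Gamma_\varepsilon^6\varepsilon^{-7}.$$

To count the other updates, consider the number of pieces plus the number of short pieces. Initially it is at most $2(|\xi_0|+M)$, and a full update raises it by at most three. A transfer that is not full deletes a piece. A pruning that is not full deletes a short piece or lengthens one to $\varepsilon/\kappa$. Neither creates a short piece, so each lowers the count. This proves (a).

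For (c), only Step 4 adds a piece, and Steps 4 and 5 are reached only when $|\xi|\le N$. This gives the bounds on the number of pieces.

At the returned schedule, take $\mu_0=\pi_0$, and let $\mu_j$ put the mass $\pi_k\omega_j(x_k)$ at $t_k$ for each $k\ge1$. In Phase I we have $\mu_0=0$, and in Phase II we have $\psi\le0$. So $\mu$ is allowed in the definition of $\theta$. By (6), $|p-\bar p|\le K\varepsilon$, and therefore $|H-\bar H|\le K\varepsilon$.

Fix a time $t$, and let $t^*$ be the endpoint of the piece $i$ examined by Step 4 in the cell of $t$. Within a cell, $\bar H(\cdot,a)$ is $K$-Lipschitz. Since neither Step 3 nor Step 4 applies, every action $a$ satisfies
$$\bar H(t,a(t))\le H_i+3\varepsilon\le\bar H(t^*,a)+6\varepsilon\le\bar H(t,a)+K\varepsilon .$$
Hence the first term of (1) is at most $K\varepsilon$.

For the second term, $g_0$ is either absent or nonpositive, so (4) gives $\sum_{k\ge1}\pi_kg_k\ge G-\varepsilon$. With (6), this yields
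$$\sum_j\int h_j(x)\,d\mu_j\ge G-K\varepsilon\ge F-K\varepsilon .$$
Step 1 does not apply, so $F>-\varepsilon$. By (8), $\psi_+\le\max\{F,0\}\le F+\varepsilon$. The total mass of $\mu_1,\dots,\mu_{N_c}$ is at most one, so the second term of (1) is also at most $K\varepsilon$. □

Pruning alone gives an approximation theorem that needs neither convexity nor stationarity.

**Corollary 1:** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le\varepsilon_0$. For every measurable control $\xi^\circ$ there is a schedule $\xi$ with*
$$|\xi|\le K\sqrt\Gamma/\varepsilon,\qquad J(\xi)\le J(\xi^\circ)+K\varepsilon,\qquad \psi(\xi)\le\psi(\xi^\circ)+K\varepsilon .$$
*In particular, let $\Gamma_0=\min\{1+\ln N_c,n\}$. If some control has $\psi\le-\delta$ with $0<\delta\le\varepsilon_0$, then some feasible schedule has at most $K\sqrt{\Gamma_0}/\delta$ pieces.*

*Proof.* Step functions approximate $\xi^\circ$ in measure, and their trajectories converge uniformly. At an error of $\varepsilon$, we may therefore assume that $\xi^\circ$ is a schedule. Fix $c=J(\xi^\circ)-\psi(\xi^\circ)$ and apply only Step 2. The counting argument above shows that this ends with $|\xi|\le N$. By (8) and Proposition 4,
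$$\max\{J(\xi)-c,\psi(\xi)\}\le F(\xi,c)\le F(\xi^\circ,c)\le\psi(\xi^\circ)+K\varepsilon .$$
For the last claim take $\varepsilon=\delta/K$. □

## V. IMPLEMENTATION

Each update requires the trajectory and its linearization. The subspaces in Proposition 4 are obtained from singular value decompositions of matrices built from first derivatives, so no Hessian of the data is needed. In the second case of (2), evaluating $\Psi$ is a strongly convex program. Step 4 requires minimizing the Hamiltonian over the actions, a task of the same kind as evaluating the optimality function of [9]. The counts in Theorem 1 treat these operations as exact.

Free objective times and a free final time reduce to our setting when the order of the objectives is given and each leg has a prescribed maximal duration. Append a speed $\varrho\in[0,1]$ to the input, multiply $f_q$ and $L$ by $\varrho$, and give each leg an interval of its maximal duration. Assumptions 1 and 2 are preserved, and $T$ becomes the sum of these durations.

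The penalty $P$ charges $\varepsilon^2/(2\kappa)$ for every piece that is not short. Equating this with the price $C$ suggests taking $\varepsilon$ of order $C^{1/2}\Gamma^{1/4}$. The next section confirms this choice for convex problems and small $C$.

## VI. EXAMPLES

We consider two analytical examples, both described before the running cost is appended to the state. Let $J^*$ be the infimum of $J$ over all feasible measurable controls.

### A. Convex Problems

Suppose that $f_q(x,u)=Ax+b_q(u)$ and $L(x,u)=L_1(x)+L_2(u)$, and that $L_1$, $\phi_w$ and $h_j$ are convex. Suppose also that some control has $\psi\le-\delta$, where $0<\delta\le1$.

**Proposition 6:** *For such a problem, if $\theta(\xi)\ge-\eta$ and $0<\eta\le\delta/(4T+4)$, then $\xi$ is feasible and $J(\xi)\le J^*+K\eta/\delta$. Consequently, if $C>0$ and $\varepsilon=(C\delta)^{1/2}\Gamma_0^{1/4}$ is at most $\min\{\varepsilon_0,\delta/K\}$, then from any initial schedule Algorithm 1 returns a feasible $\xi$ with*
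$$\widetilde J(\xi)\le J^*+K(C/\delta)^{1/2}\,\Gamma_0^{1/4}.\tag{13}$$

*Proof.* Choose a multiplier allowed in the definition of $\theta$ with $E(\xi,\mu)\le2\eta$. Let $\xi'$ be any control, with actions $a'(t)$. By convexity and the linearity of the dynamics, the Lagrangian at $\xi'$ exceeds that at $\xi$ by at least $\int_0^T[H(t,a'(t))-H(t,a(t))]\,dt$. Using both terms of (1), we obtain
$$\mu_0\big(J(\xi)-J(\xi')\big)-(1-\mu_0)\psi(\xi')\le2(T+1)\eta\le\delta/2.\tag{14}$$
For the strictly feasible control, (14) gives $(1-\mu_0)\delta\le\delta/2+K\mu_0$. Hence $\mu_0\ge\delta/K$. In particular $\mu_0>0$, so $\xi$ is feasible. Applying (14) to arbitrary feasible $\xi'$ gives the bound on $J$.

By Theorem 1, the output therefore has $\widetilde J\le J^*+K\varepsilon/\delta+KC\sqrt{\Gamma_0}/\varepsilon$, which is (13). □

### B. A System That Requires Many Jumps

Let $Q$ be even and $T=2$. Let $e_1,\dots,e_Q$ be the standard basis of $\mathbb R^Q$, and let $\mathbf 1=\sum_qe_q$. In mode $q$, set
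$$\dot x=e_q-\mathbf 1/Q,\qquad \dot y=u\in[-1,1],\qquad x(0)=0,\quad y(0)=1 .$$
The cost is $J=\int_0^2y\,dt$. There are $N_c=2^Q$ constraints,
$$\langle\zeta,x\rangle/\sqrt Q-y\le0,\qquad \zeta\in\{-1,1\}^Q,$$
which together say that $\|x\|_1/\sqrt Q\le y$. Assumptions 1 and 2 hold with $\Lambda=2$ for every $Q$.

Fast cyclic switching keeps $x$ arbitrarily near zero. Hence this is a convex problem as above with $\delta=1/2$, and $J^*=1/2$.

**Proposition 7:** *There is an absolute constant $c_0>0$ such that the following hold for this system.*

*(a) If $0<\eta\le c_0/\sqrt Q$, every schedule with $\theta\ge-\eta$ has $\#\sigma\ge c_0\sqrt Q/\eta$.*

*(b) If $0<C\le Q^{-3/2}/4$, every feasible schedule has $\widetilde J\ge J^*+C^{1/2}Q^{1/4}/4$.*

*(c) If instead $u\equiv0$ and $y(0)=\delta$, with $0<\delta\le1/(16\sqrt Q)$, then some schedule has $\psi\le-\delta/2$, but every feasible schedule has $\#\sigma\ge\sqrt Q/(32\delta)$.*

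*Proof.* Divide $[1,2]$ into at most $\lceil2\#\sigma/Q\rceil$ intervals, each using at most $Q/2$ modes. On such an interval, of length $w$, at least $Q/2$ coordinates of $x$ are affine with slope $-1/Q$. The absolute value of each has integral at least $w^2/(4Q)$, so $\int\|x\|_1\,dt\ge w^2/8$ there. Summing and applying the Cauchy–Schwarz inequality, every feasible schedule satisfies
$$\int_1^2y\,dt\ge\frac1{\sqrt Q}\int_1^2\|x\|_1\,dt\ge\frac{\sqrt Q}{8(2\#\sigma+Q)}.\tag{15}$$
In case (c), the left side is $\delta$ and $Q\le\sqrt Q/(16\delta)$. This gives the lower bound, and fast cyclic switching gives the margin $\delta/2$.

In the other cases $y(t)\ge1-t$, so $J-J^*$ is at least the right side of (15). For (a), Proposition 6 shows that when $\eta\le1/24$ the schedule is feasible and $J-J^*\le K'\eta$, with $K'\ge1$ absolute. Thus $2\#\sigma+Q\ge\sqrt Q/(8K'\eta)$, and $c_0=1/(32K')$ proves the claim.

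For (b), the inequality of arithmetic and geometric means gives
$$\widetilde J-J^*\ge\frac{\sqrt Q}{8(2\#\sigma+Q)}+\frac C2(2\#\sigma+Q)-\frac{CQ}2\ge\frac{C^{1/2}Q^{1/4}}2-\frac{CQ}2 .$$
The assumption on $C$ makes $CQ/2$ at most $C^{1/2}Q^{1/4}/4$. □

Given $n\ge4$, $N_c\ge4$ and $0<\eta\le c_0/2$, let $Q$ be the largest even integer not exceeding $\min\{n-2,\ \log_2N_c,\ c_0^2/\eta^2\}$. Pad the system with constant states and repeated constraints. Part (a) then shows that every schedule with $\theta\ge-\eta$, however it is computed, has a mode sequence of length at least an absolute constant times
$$\frac1\eta\min\Big\{\sqrt{1+\ln N_c},\ \sqrt n,\ \frac1\eta\Big\}.$$
Thus the jump bound of Theorem 1 has the optimal worst-case order in all three regimes. Part (b) shows that the dependence of (13) on $C$ and $\Gamma_0$ is optimal for small $C$. Part (c) does the same for the feasibility bound of Corollary 1 at small margins.

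The example also explains why we control the cost and the constraints rather than the trajectory. If $\#\sigma\le Q/2$, then $|x(2)|^2\ge4/\#\sigma-4/Q\ge2/\#\sigma$. For large $Q$, following the relaxed trajectory $x\equiv0$ within $\varepsilon$ therefore needs $\#\sigma\ge2\varepsilon^{-2}$, even if there is only one constraint. In that case Theorem 1 needs only $O(1/\varepsilon)$ pieces.

## VII. CONCLUSION

Combining single mode insertion with a pruning step gives a Phase I/Phase II algorithm that has uniform sufficient descent, reaches an approximate maximum principle, and uses a number of jumps of optimal worst-case order. For nonconvex problems, Phase I may still end at an approximately stationary point of the infeasibility. The constants can grow exponentially in $\Lambda T$, and we do not claim that the number of updates is optimal. Reducing that number while keeping the same bound on jumps remains open.
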